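# One Attack for Every Loss: The Price of Universality in Multiclass Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cranko et al. (2019) proposed that a budgeted adversary can attack a learner without knowing its loss. For two classes this is now known to cost nothing: one attack is optimal for all losses. We study $k\ge3$ classes, where we show that no finite increase of the budget restores exact optimality. We therefore ask what increase lets a single attack come within $\epsilon$ of the best loss-specific attack, for all $[0,1]$-valued losses at once.

For losses that are symmetric in the labels, such as the 0-1, top-$m$, Brier and clipped log losses, a factor $\mathrm{poly}(1/\epsilon)$ suffices, whatever the number of classes, the dimension and the norm. For arbitrary losses and fixed small $\epsilon$, the factor is $\Theta(\sqrt k)$ for $\ell_1$ and $\ell_\infty$ attacks, no norm is worse, and it is $\Theta(k^{1/4})$ for Euclidean attacks. These results give an approximate Huber–Strassen theorem for any number of hypotheses in $\infty$-Wasserstein balls, with optimal dependence on that number.

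## 1 Introduction

Given a loss $\ell$ and a budget $r$, adversarial training (Madry et al., 2018) solves

$$\inf_h\ \mathbb E\Big[\sup_{\|z-X\|\le r}\ell(Y,h(z))\Big].\tag{1}$$

For two classes, Cranko et al. (2019) bound (1) from below by a quantity whose optimisation by the adversary is the same for every canonical proper loss. They suggest that adversarial data could thus be produced once and reused against many learners. Their bound is a sufficient condition for harm. It leaves open whether an attack chosen without the loss can do *as much* harm as one tailored to it.

We study this question for any number $k$ of classes. Let $L_\ell(\nu)$ be the Bayes risk of the attacked distribution $\nu$, and let $\mathcal A_r$ be the set of distributions reachable with budget $r$. We look for the smallest factor $J$ such that, for all data,

$$\boxed{\ \exists\,\nu\in\mathcal A_{Jr}\quad\forall\,\ell:\qquad L_\ell(\nu)\ \ge\ \sup_{\nu'\in\mathcal A_r}L_\ell(\nu')-\epsilon.\ }\tag{2}$$

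We call $J$ the *price of universality*. The attack in (2) is fixed first. The learner may then choose its loss and any classifier, with full knowledge of the attack.

**Our first contribution** (Section 4) concerns losses that are invariant under renaming the labels, as the usual training and evaluation losses are.

> For symmetric losses the price lies between $\Omega(1/\epsilon)$ and $O(1/\epsilon^7)$, for every $k\ge3$, every dimension and every norm.

**Our second contribution** (Section 5) allows costs that depend on the labels. We give upper and lower bounds that match up to a factor $\log(1/\epsilon)$. The lower bound uses only two losses.

> For arbitrary losses the price is of order $\sqrt k/\epsilon$ under $\ell_1$ and $\ell_\infty$ budgets, and no norm is worse.

**Our third contribution** (Section 6) shows that the exponent of $k$ depends on the geometry of the budget.

> Under Euclidean budgets the price is of order $k^{1/4}$.

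| Classes and losses | Norm | Price for fixed small $\epsilon$ |
|---|---|---|
| $k=2$ (known) | any | $1$ |
| $k\ge3$, symmetric losses | any | $\Theta(1)$ |
| $k\ge3$, all losses | $\ell_2$ | $\Theta(k^{1/4})$ |
| $k\ge3$, all losses | $\ell_1$, $\ell_\infty$, worst norm | $\Theta(k^{1/2})$ |

*Table 1: the price of universality, in the worst case over data and dimension.*

## 2 Related work

For two classes, the optimal adversarial 0-1 risk is given by an optimal transport cost (Bhagoji et al., 2019; Pydi and Jog, 2020). Pydi and Jog (2021) relate it to 2-alternating capacities. For these, Huber and Strassen (1973) had proved that one pair of distributions is least favourable for all misclassification costs. The closest result to ours is by Frank and Niles-Weed (2024). They construct a binary attack that is optimal for a general family of surrogate losses simultaneously, and offer it as an explanation of transfer attacks.

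For more classes, duality theorems are known one loss at a time. García Trillos et al. (2023) and Dai et al. (2023) treat the 0-1 loss, and García Trillos and García Trillos (2025) treat general convex losses. The games of van Ommen et al. (2016) amount to attacks in which every class is a single point. They obtain independence from a symmetric loss for graph and matroid structures, and show that the log and Brier losses can disagree in general. Transfer between *classifiers* is a different question, studied for instance by Fawzi et al. (2018) and Perdomo and Singer (2019). We know of no earlier published dimension-free bound for (2) with $k\ge3$.

Our proofs borrow the following ideas:

- comonotone improvement, from risk sharing (Landsberger and Meilijson, 1994);
- the exponential and inverse sensitivity mechanisms (McSherry and Talwar, 2007; Asi and Duchi, 2020);
- the fact that stable randomisation gives robustness (Lecuyer et al., 2019);
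- the regularisation of Lasry and Lions (1986);
- reconstruction from noisy Hadamard measurements (Dwork and Yekhanin, 2008).

## 3 Definitions and notations

Throughout, $\mathcal X=(\mathbb R^D,\|\cdot\|)$ is a normed space, $|\cdot|$ is the Euclidean norm, and $\epsilon\in(0,1]$. Inequalities between vectors are coordinatewise. For $u:\mathcal X\to\mathbb R^k$, put
$$u^{(r)}_i(x)=\sup_{\|z-x\|\le r}u_i(z).$$

▷ *Attacks.* The clean data $(X,Y)$ has an arbitrary Borel law $\mu$ on $\mathcal X\times[k]$. An attack of budget $r$ is the law of a pair $(X',Y)$ with $\|X'-X\|\le r$ almost surely. Like the inner supremum in (1), it may use the label.

The set $\mathcal A_r$ of attacks is convex. It is weakly compact, because the admissible laws of $(X,X',Y)$ form a tight closed set. For bounded continuous $u$, choosing nearly optimal shifts from a countable dense subset of the ball gives

$$\max_{\nu\in\mathcal A_r}\mathbb E_\nu\, u_Y(X)=\mathbb E_\mu\, u^{(r)}_Y(X).\tag{3}$$

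▷ *Losses.* A loss assigns a cost $\ell(i,a)\in[0,1]$ to each label $i$ and prediction $a$. We identify it with the closed convex hull $S\subseteq[0,1]^k$ of its loss vectors $(\ell(i,a))_{i\in[k]}$. Its Bayes risk is

$$L_S(\nu)=\mathbb E_\nu\min_{u\in S}\sum_i\Pr[Y=i\mid X]\,u_i=\inf_{u:\mathcal X\to S}\mathbb E_\nu\, u_Y(X).\tag{4}$$

The infimum is the same over Borel and over continuous $u$: approximate in $L^1$, then project on $S$. Also, $L_S(\nu)\le\mathbb E_\nu f_Y(X)$ for every Borel $f$ with values in $S^\uparrow=S+[0,\infty)^k$.

A loss is **symmetric** if $S$ is invariant under permutations of the coordinates. Every loss has a proper version with the same Bayes risks, in which the learner reports a distribution and pays the optimal vector of $S$ of least norm. Our results are therefore unchanged if only proper losses are allowed.

▷ *Universality.* The value of the best tailored attack is
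$$V_S(r)=\sup_{\nu\in\mathcal A_r}L_S(\nu).$$
By (3), (4) and Sion's minimax theorem, this is the value of (1) over all randomised classifiers.

**Definition 1.** An attack $\nu$ is *$(r,\epsilon)$-universal* for a family $\mathcal L$ of losses if $L_S(\nu)\ge V_S(r)-\epsilon$ for all $S\in\mathcal L$. The *price* of $\mathcal L$ is the infimum of those $J\ge1$ such that $\mathcal A_{Jr}$ contains an $(r,\epsilon)$-universal attack for every $\mu$ and every $r>0$.

We write $J_{\rm sym}(\mathcal X,k,\epsilon)$ and $J_{\rm all}(\mathcal X,k,\epsilon)$ for the prices of the symmetric losses and of all losses. We write $J_{\rm all}(\ell_p,k,\epsilon)$ for the supremum over $\mathcal X=\ell_p^D$, $D\ge1$.

## 4 Main result: the universality theorem

**Theorem 2.** *For every $\mathcal X$ and $k$,*
$$J_{\rm sym}(\mathcal X,k,\epsilon)\le 33\lceil4/\epsilon\rceil^7 .$$
*If $k\ge3$ and $\epsilon\le1/96$, then $J_{\rm sym}(\mathcal X,k,\epsilon)\ge 1/(192\epsilon)$.*

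(Proof in Appendices B and C.) The lower bound shows that the exact binary theory fails for three classes on a line, even with symmetric losses and any fixed multiple of the budget. The upper bound shows that the price stays bounded as classes are added.

▷ *The log loss.* Although unbounded, the log loss is covered at its natural scale $\log k$, which is the loss of the uniform prediction.

**Corollary 3.** *If $\epsilon\le1/2$ and $\nu$ is $(r,\epsilon)$-universal for symmetric losses, then*
$$H_\nu(Y\mid X)\ \ge\ \sup_{\nu'\in\mathcal A_r}H_{\nu'}(Y\mid X)-\epsilon\log(k/\epsilon)-2\epsilon .$$

▷ *Monge adversaries.* For non-atomic data, all our attacks can be made deterministic.

**Lemma 4.** *Suppose that the law of $X$ has no atoms. For every $\nu\in\mathcal A_R$ and $R'>R$, some attack of the form $X'=a_Y(X)$ has budget $R'$ and Bayes risk at least $L_S(\nu)$ for every $S$.*

(Proofs in Appendix A.)

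▷ *Splitting robustness.* All our upper bounds rest on one criterion. Take one classifier for each of several losses, and suppose that only their *average* loss is robust at radius $R$. If they can be repaired so that *each* is robust at radius $r$, then a universal attack exists.

**Lemma 5.** *Fix $\mathcal L,r,R,\epsilon$. Suppose the following holds for every finite collection of losses $S^t\in\mathcal L$, continuous maps $u^t:\mathcal X\to S^t$ and weights $\lambda_t>0$ with sum one. Writing $G=\sum_t\lambda_tu^t$, there are Borel maps $f^t:\mathcal X\to(S^t)^\uparrow$ with*

$$\sum_t\lambda_t\,(f^t)^{(r)}_i(x)\ \le\ G_i^{(R)}(x)+\epsilon\qquad\text{for all }x,i.\tag{5}$$

*Then, for every $\mu$, the set $\mathcal A_R$ contains an $(r,\epsilon)$-universal attack for $\mathcal L$.*

(Proof in Appendix A.) The difficulty is that the supremum on the left of (5) is taken separately for each $t$. For symmetric losses, we arrange that each $f^t_i$ is built from nondecreasing functions of a smoothed version of $G_i$. Such a function is described by $O(1/\epsilon)$ numbers, whatever $k$ is. We then choose these numbers by a variational problem that is stable under perturbation of $x$.

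## 5 Asymmetric losses

Cranko et al. observed that asymmetry of the loss can make their sufficient condition harder to meet. The next two theorems show that asymmetry is an obstacle for every adversary, and measure its cost.

**Theorem 6.** *For every $\mathcal X$ and $k$,*
$$J_{\rm all}(\mathcal X,k,\epsilon)\le \frac{4\sqrt k}{\epsilon}\log\frac{16}{\epsilon}.$$

(Proof in Appendix D.) The dimension does not appear because the proof randomises the $k$ numbers $G_i(x)$, and never the observation $x$.

**Theorem 7.** *There are absolute constants $c,\epsilon_0>0$ such that, for all $k\ge3$, $\epsilon\le\epsilon_0$ and $1\le p<\infty$,*
$$J_{\rm all}(\ell_\infty,k,\epsilon)\ge c\,\frac{\sqrt k}{\epsilon},\qquad J_{\rm all}(\ell_p,k,\epsilon)\ge c\Big(\frac{\sqrt k}{\epsilon}\Big)^{1/p}.$$
*These bounds hold even for a family of two losses.*

(Proof in Appendix E.) In the hard instance, half of the classes force the learner to predict the Hadamard transform of the observation, which a small budget hardly changes. This makes its prediction correlate with the coordinates of the observation, which a small budget does change. The two losses reward opposite changes, and one attack cannot serve both.

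## 6 From general to Euclidean budgets

For $p=2$, Theorem 7 gives only $k^{1/4}$. This is the true order.

**Theorem 8.** *There is an absolute constant $C$ such that, for all $k\ge2$,*
$$J_{\rm all}(\ell_2,k,\epsilon)\le C\left(\frac{k^{1/4}}{\epsilon^{3/2}}+\frac{\sqrt{\log(k/\epsilon)}}{\epsilon^{2}}\right).$$

(Proof in Appendix F.) In Euclidean space, a function of curvature $O(1/R^2)$ fits between $G_i$ and $G_i^{(R)}$. Correlated noise hides the first-order variation of all $k$ such functions at once. What remains has size about $\sqrt k\,(r/R)^2$, which explains the fourth root.

## 7 Conclusion

With many classes, the cost of ignoring the learner's loss is governed by symmetry and by geometry. For fixed accuracy it is a constant factor in budget for symmetric losses. For general losses it is $k^{1/4}$ in Euclidean norm and $\sqrt k$ in the worst norms. All three orders in $k$ are optimal.

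The results have limits. The attacks depend on $\mu$ and come from a separation argument, and we give no efficient algorithm. The benchmark is the unrestricted learner, so an attack tailored to a small hypothesis class may harm that class more. The dependence on $\epsilon$ is nearly tight in Theorem 6 and remains open in Theorems 2 and 8. The constants are not optimised, and those of Theorem 7 are very small.

# Appendix

## A Proofs of Lemma 5, Corollary 3 and Lemma 4

**Lemma 5.** For $S\in\mathcal L$ and continuous $u:\mathcal X\to S$, the function
$$g_{S,u}(\nu)=\mathbb E_\nu u_Y(X)-V_S(r)+\epsilon$$
is affine and weakly continuous. By (4), we need $\nu\in\mathcal A_R$ at which all these functions are nonnegative.

Suppose there is none. By compactness, there is none for some finite family $(S^t,u^t)_t$. The image of $\mathcal A_R$ under $(g_{S^t,u^t})_t$ is then a compact convex set disjoint from the nonnegative orthant. Strict separation gives a probability vector $\lambda$ with $\max_\nu\sum_t\lambda_tg_{S^t,u^t}(\nu)<0$. Discard the indices of weight zero. By (3),

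$$\mathbb E_\mu G^{(R)}_Y(X)+\epsilon<\sum_t\lambda_tV_{S^t}(r).\tag{6}$$

Now take any attacks $\nu^t\in\mathcal A_r$. Realise them as pairs $(X^t,Y)$ that are conditionally independent given the same clean pair $(X,Y)$. By (5),
$$\sum_t\lambda_tL_{S^t}(\nu^t)\le\mathbb E\sum_t\lambda_tf^t_Y(X^t)\le\mathbb E_\mu G_Y^{(R)}(X)+\epsilon.$$
Taking the supremum over each $\nu^t$ contradicts (6). ∎

**Corollary 3.** Let $B=\log(k/\epsilon)$. Let $S$ be the symmetric loss $-\log(p_i)/B$, with predictions restricted to distributions $p$ satisfying $\min_ip_i\ge\epsilon/k$. Mixing the posterior with the uniform distribution shows that, for every law $\nu'$,
$$H_{\nu'}(Y\mid X)\le B\,L_S(\nu')\le H_{\nu'}(Y\mid X)-\log(1-\epsilon).$$
Apply universality to $S$ and use $-\log(1-\epsilon)\le2\epsilon$. ∎

**Lemma 4.** Let $\tau=(R'-R)/3$. Let $\pi$ be a Borel map with countable range and $\|\pi(x)-x\|\le\tau$. Replacing $X'$ by $\pi(X')$ cannot decrease a Bayes risk.

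Fix a class and a fibre of $\pi$ of positive mass in that class. By non-atomicity, the fibre can be cut into Borel pieces whose relative masses reproduce the conditional law of $\pi(X')$, given this class and given that $X$ lies in this fibre. Map each piece to the corresponding point. The resulting attack has the law of $(\pi(X'),Y)$. Fibres have diameter at most $2\tau$, so its budget is at most $R+3\tau$. ∎

## B Proof of Theorem 2: upper bound

Fix symmetric losses $S^t$, and $u^t,\lambda_t,G$ as in Lemma 5. Set
$$N=\lceil4/\epsilon\rceil,\qquad\Lambda=2N^3,\qquad M=32N^6,\qquad\delta=r/R=1/(33N^7).$$

**Step 1: a comonotone decomposition.** The following is a finite version of the theorem of Landsberger and Meilijson.

**Lemma 9.** *For each $g=G(x)$ there are $b^t\in S^t$ with $\sum_t\lambda_tb^t=g$, such that $g_i\le g_j$ implies $b_i^t\le b_j^t$ for all $t$.*

*Proof.* The decompositions $g=\sum_t\lambda_tb^t$ with $b^t\in S^t$ form a nonempty compact set. Choose one that minimises $\sum_t\lambda_t|b^t|^2$.

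Suppose $g_i\le g_j$ and $b^t_i>b^t_j$. Then $b^{t'}_i<b^{t'}_j$ for some $t'$. For small $\tau>0$, subtract $\tau(e_i-e_j)/\lambda_t$ from $b^t$ and add $\tau(e_i-e_j)/\lambda_{t'}$ to $b^{t'}$. Each vector moves towards its image under the transposition of $i$ and $j$. Hence it stays in its symmetric convex set, and its norm strictly decreases. The weighted sum is unchanged, which contradicts minimality. ∎

**Step 2: profiles.** A *profile* is a nondecreasing map $\varphi:\{0,\dots,N\}\to[0,1]$, viewed as a vector in $\mathbb R^{N+1}$. Let $q(a)=\min\{N,\lceil Na\rceil\}$. For $w\in[0,\infty)^k$, define
$$\varphi[w]=\big(\varphi(q(w_i))\big)_{i\in[k]},\qquad F^t(w)=\{\text{profiles }\varphi:\ \varphi[w]\in(S^t)^\uparrow\}.$$
The set $F^t(w)$ is compact and convex, and contains the constant profile $1$. Since profiles are nondecreasing, $w\le w'$ implies $F^t(w)\subseteq F^t(w')$.

For a tuple $(\varphi^t)_t$ of profiles, write $\bar\varphi=\sum_t\lambda_t\varphi^t$. Let $\iota(l)=l/N$, and define

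$$\psi(w)=\min_{\varphi^t\in F^t(w)}\ \Big\{\sum_t\lambda_t|\varphi^t|^2+\Lambda\,\big|(\bar\varphi-\iota)_+\big|^2\Big\}.\tag{7}$$

The minimiser $(\varphi^t_w)_t$ is unique by strict convexity. It depends only on $(q(w_i))_i$, so it is Borel in $w$. Put $y_w=(\bar\varphi_w-\iota)_+$. The function $\psi$ is nonnegative and nonincreasing. We claim that

$$w\ge G(x)\text{ for some }x\quad\Longrightarrow\quad\psi(w)\le N+1\ \text{ and }\ |y_w|\le1/N.\tag{8}$$

Take $g=G(x)$ and $b^t$ from Lemma 9. Let $\varphi^t(l)=\max\{b_i^t:g_i\le l/N\}$, with $\max\emptyset=0$. Since $g_i\le q(w_i)/N$, we have $\varphi^t[w]\ge b^t$, so $\varphi^t\in F^t(w)$. When the maximum is over a nonempty set, one index $i$ attains it for all $t$, and then $\bar\varphi(l)=g_i\le l/N$. The penalty in (7) therefore vanishes at this tuple, and $\psi(w)\le N+1$. Finally, $\Lambda|y_w|^2\le\psi(w)\le 2N$, which proves (8).

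**Step 3: stability.** In the next lemma the supremum is inside the sum over $t$, as (5) requires.

**Lemma 10.** *Let $w^-\le w^+$ and $\Delta=\psi(w^-)-\psi(w^+)$. Then*
$$\sum_t\lambda_t\sup_{w^-\le w\le w^+}|\varphi_w^t-\varphi^t_{w^+}|\le(1+\sqrt\Lambda)\sqrt\Delta.$$

*Proof.* Abbreviate the subscripts $w^\pm$ to $\pm$, and let $w^-\le w\le w^+$. Write $\Pi_C$ for the projection on a closed convex set $C$ in a Hilbert space. It is 1-Lipschitz, and

$$|p'-p|^2\le|p'-o|^2-|p-o|^2\qquad\text{if }p=\Pi_C(o),\ p'\in C.\tag{9}$$

The pair $((\varphi_w^t)_t,y_w)$ minimises the squared Hilbert norm $\sum_t\lambda_t|\varphi^t|^2+\Lambda|y|^2$ on the convex set $\{\varphi^t\in F^t(w),\ y\ge\bar\varphi-\iota\}$. This set increases with $w$, so (9) gives
$$\Lambda|y_w-y_+|^2\le\psi(w)-\psi(w^+)\le\Delta.$$

The objective in (7) is differentiable, with gradient $2\lambda_t(\varphi^t+\Lambda(\bar\varphi-\iota)_+)$ in $\varphi^t$. First-order optimality therefore says that
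$$\varphi^t_w=\Pi_{F^t(w)}(-\Lambda y_w).$$
Let $\chi^t=\Pi_{F^t(w)}(-\Lambda y_+)$. Then
$$|\varphi^t_w-\chi^t|\le\Lambda|y_w-y_+|\le\sqrt{\Lambda\Delta}.$$
We have $\chi^t\in F^t(w^+)$ and $\varphi_-^t\in F^t(w)$. So (9) and the definition of $\chi^t$ give
$$|\chi^t-\varphi^t_+|^2\le|\chi^t+\Lambda y_+|^2-|\varphi^t_++\Lambda y_+|^2\le|\varphi_-^t+\Lambda y_+|^2-|\varphi^t_++\Lambda y_+|^2=:\Delta^t.$$
The number $\Delta^t$ does not depend on $w$. Moreover,
$$\sum_t\lambda_t\Delta^t=\sum_t\lambda_t\big(|\varphi^t_-|^2-|\varphi^t_+|^2\big)+2\Lambda\langle y_+,\bar\varphi_--\bar\varphi_+\rangle\le\Delta,$$
because $a\mapsto|(a-\iota)_+|^2$ is convex with gradient $2y_+$ at $\bar\varphi_+$.

The $t$-th supremum in the lemma is thus at most $\sqrt{\Lambda\Delta}+\sqrt{\Delta^t}$. Jensen's inequality finishes the proof. ∎

**Step 4: the repaired classifiers.** Let
$$m_i(x)=\sup_z\{G_i(z)-\|x-z\|/R\}.$$
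Each $m_i$ is $(1/R)$-Lipschitz. Since $0\le G\le1$, we have $G\le m\le G^{(R)}$. Put $w_s(x)=m(x)+s\delta\mathbf 1$ for $0\le s\le M+1$, and
$$f^t(z)=\frac1M\sum_{s=1}^M\varphi^t_{w_s(z)}[w_s(z)].$$
This map is Borel and takes values in the convex set $(S^t)^\uparrow$.

Fix $x$ and $i$. If $\|z-x\|\le r$, then $w_{s-1}(x)\le w_s(z)\le w_{s+1}(x)$. Let $l_s=q(w_{s+1}(x)_i)$. Let $o_s^t$ be the $t$-th supremum in Lemma 10 for $w^\pm=w_{s\pm1}(x)$. Since profiles are nondecreasing,
$$(f^t)^{(r)}_i(x)\le\frac1M\sum_{s=1}^M\Big(\varphi^t_{w_{s+1}(x)}(l_s)+o_s^t\Big).$$

We average over $t$. For the first term, (8) gives
$$\bar\varphi_{w_{s+1}(x)}(l_s)\le\frac{l_s+1}N\le m_i(x)+(M+1)\delta+\frac2N\le m_i(x)+\frac3N.$$
For the second, the gaps $\Delta_s=\psi(w_{s-1}(x))-\psi(w_{s+1}(x))$ telescope, so (8) gives $\sum_s\Delta_s\le2(N+1)\le4N$. By Lemma 10 and Jensen's inequality,
$$\frac1M\sum_s\sum_t\lambda_to^t_s\le2\sqrt\Lambda\,\sqrt{4N/M}=\frac1N.$$
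The left side of (5) is therefore at most $m_i(x)+4/N\le G_i^{(R)}(x)+\epsilon$, and Lemma 5 applies. ∎

## C Proof of Theorem 2: lower bound

We describe the case $k=3$. For larger $k$, give the other classes mass zero and pad the loss vectors with ones before taking permutations.

Identify the integers with the multiples of a unit vector of $\mathcal X$, and let $r=1$. Fix $n\ge2$ and $q=1-1/n$. Let $\Gamma(j)=q^j/n$ be the geometric law on $\{0,1,\dots\}$. The three classes have measures
$$2\kappa\,\Gamma,\qquad\kappa\,\Gamma,\qquad(\kappa/n)\,\delta_0,\qquad\text{where }\kappa=(3+1/n)^{-1}>1/4.$$
Let
$$b=(\tfrac16,\tfrac12,\tfrac56),\qquad v^1=(\tfrac12,-q,-1),\qquad v^2=(-\tfrac q2,1,-1).$$
The vectors $b\pm v^t/6$ lie in $[0,1]^3$ and have nondecreasing coordinates. Let $S^t$ be the convex hull of all their permutations, and put $\ell^\circ=\mathbb E\,b_Y$.

*Tailored attacks.* Attack $t\in\{1,2\}$ moves class $t$ by $j\mapsto\max(j-1,0)$. The resulting class masses at $j$, divided by $\kappa\Gamma(j)$, are:

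| | $j=0$ | $j\ge1$ |
|---|---|---|
| $t=1$ | $(2+2q,\,1,\,1)$ | $(2q,\,1,\,0)$ |
| $t=2$ | $(2,\,1+q,\,1)$ | $(2,\,q,\,0)$ |

Each vector in row $t$ is nonincreasing and orthogonal to $v^t$. By the rearrangement inequality, $b$ is an optimal element of $S^t$ at every $j$. Hence $V_{S^t}(1)\ge\ell^\circ$.

*One attack for both losses.* Let $\nu\in\mathcal A_R$ with $R<n/2$. Let $\sigma(x)=1$ if $\|x\|\le R$, and $\sigma(x)=-1$ otherwise. Write $\sigma_i=\mathbb E_\nu[\sigma(X)\mid Y=i]$. Then $\sigma_3=1$. Also $\sigma_1,\sigma_2\le1/2$, because $\Gamma(\{j\ge n\})=q^n\ge1/4$.

Use the classifier $b+\sigma v^t/6$ for loss $t$. Since $v^1+v^2=(\frac1{2n},\frac1n,-2)$,
$$L_{S^1}(\nu)+L_{S^2}(\nu)\le2\ell^\circ+\frac{\kappa}{6n}(\sigma_1+\sigma_2-2\sigma_3)<2\ell^\circ-\frac1{24n}.$$
So $L_{S^t}(\nu)<V_{S^t}(1)-1/(48n)$ for some $t$. Taking $n=\lfloor1/(48\epsilon)\rfloor$ gives $J_{\rm sym}\ge n/2\ge1/(192\epsilon)$. ∎

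## D Proof of Theorem 6

We use the standard Hellinger bound for product distributions,

$$\mathrm{TV}\Big(\bigotimes_ip_i,\bigotimes_ip'_i\Big)\le\Big(\sum_i\big\|\sqrt{p_i}-\sqrt{p'_i}\big\|_2^2\Big)^{1/2}.\tag{10}$$

Fix $S^t,u^t,\lambda_t,G$ as in Lemma 5.

**Lemma 11.** *Let $x\mapsto Q_x$ be a Markov kernel into a countable subset of $[0,\infty)^k$. Suppose that for all $x$ and $v\sim Q_x$:*

1. *$v\ge G(x)$ with probability at least $1-\alpha_1$;*
2. *$\mathbb E\,v_i\le G_i^{(R)}(x)+\alpha_2$ for all $i$;*
3. *$\mathrm{TV}(Q_x,Q_z)\le\alpha_3$ whenever $\|z-x\|\le r$.*

*Then (5) can be satisfied with $\epsilon=\alpha_1+\alpha_2+\alpha_3$.*

*Proof.* For each $v$, choose a point $x_v$ with $G(x_v)\le v$ if there is one, and any point otherwise. Let $f^t(z)=\mathbb E_{v\sim Q_z}u^t(x_v)\in S^t$. Condition 3 gives $(f^t)_i^{(r)}(x)\le f_i^t(x)+\alpha_3$. Conditions 1 and 2 give
$$\sum_t\lambda_tf^t_i(x)=\mathbb E\,G_i(x_v)\le\mathbb E\,v_i+\alpha_1\le G_i^{(R)}(x)+\alpha_1+\alpha_2.\qquad∎$$

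Let $N=\lceil2/\epsilon\rceil$, $R=4r\sqrt k\,\epsilon^{-1}\log(16/\epsilon)$ and $\beta=\log(4N+4)/R$. We draw the coordinates of $v$ independently.

Fix $i$. For $l\in\{0,\dots,N\}$, let $d_l(x)$ be the distance from $x$ to the set $\{z:\lceil NG_i^{(R/2)}(z)\rceil=l\}$, with $d_l=\infty$ if that set is empty. Put
$$a_l(x)=\big(e^{-\beta d_l(x)}-e^{-\beta R/2}\big)_+,\qquad\text{noting that }e^{-\beta R/2}=\frac1{2\sqrt{N+1}}.$$
Some $d_l(x)$ is zero, so $|a(x)|\ge1/2$. Let $v_i=l/N$ with probability $a_l(x)^2/|a(x)|^2$.

If $a_l(x)>0$, then some $z$ with $\|z-x\|<R/2$ satisfies $\lceil NG_i^{(R/2)}(z)\rceil=l$. Hence
$$G_i(x)\le G_i^{(R/2)}(z)\le l/N\le G_i^{(R)}(x)+1/N.$$
So conditions 1 and 2 hold with $\alpha_1=0$ and $\alpha_2=\epsilon/2$.

Along a segment traversed at unit speed, each $a_l$ is Lipschitz, and $|\dot a_l|\le\beta(a_l+e^{-\beta R/2})$ almost everywhere. Therefore
$$|\dot a|\le\beta(|a|+1/2)\le2\beta|a|.$$
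The unit vector $a/|a|$, which is the square root of the law of $v_i$, thus moves at speed at most $2\beta$. By (10) and $4N+4\le16/\epsilon$, condition 3 holds with $\alpha_3=2\beta r\sqrt k\le\epsilon/2$. Lemmas 11 and 5 complete the proof. ∎

## E Proof of Theorem 7

**The data.** Let $d$ be a power of two, and let $H$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Let $n\ge1$, and let $\gamma\le10^{-9}$ be a positive absolute constant fixed below.

On the grid $T=\{-1,-1+2/n,\dots,1\}$, let $\rho$ be the law that gives mass $\gamma/n$ to each interior point and splits the rest equally between $\pm1$. Let $Z\sim\rho^{\otimes d}$, and put
$$s_i=Z_i\mathbf 1[|Z_i|=1],\qquad\theta=\frac{\gamma}{n\rho(1)}\in\Big[\frac{2\gamma}n,\frac{4\gamma}n\Big].$$

There are $4d$ classes, indexed by a type, by $i\in[d]$ and by $b=\pm1$. Predictions are vectors $a\in[-1,1]^d$. There are two losses $S^\omega$, for $\omega=\pm1$.

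| Class | Measure on $T^d$ | Cost of $a$ under $S^\omega$ |
|---|---|---|
| anchor $(i,b)$ | $\frac\kappa d\rho^{\otimes d}$ restricted to $\{b(Hz)_i\ge0.4\}$ | $\mathbf 1[b(Ha)_i<0.3]$ |
| probe $(i,b)$ | $\frac\kappa{2d}\rho^{\otimes d}$ | $(1+\omega ba_i)/2$ |

The constant $\kappa$ normalises the total mass. The probes have mass $\kappa$ and the anchors have mass at most $\kappa$, so $\kappa\ge1/2$.

We embed $T^d$ in $\mathcal X$ by a map $\Phi$.

- For $\ell_\infty$, take $\Phi(z)=\frac{n\sqrt d}2Hz$ and $R=n\sqrt d/40$.
- For $\ell_p$ with $p<\infty$, write each coordinate in unary, so that $\Phi(z)\in\{0,1\}^{nd}$ and $\|\Phi(z)-\Phi(z')\|_p^p=\frac n2\|z-z'\|_1$. Take $R=\frac12(n\sqrt d/20)^{1/p}$.

In both cases, one grid step in one coordinate has length $r=1$. Using $\|Hz\|_\infty\le\|z\|_1/\sqrt d$ in the second case, we also have

$$\|\Phi(z)-\Phi(z')\|\le2R\quad\Longrightarrow\quad\|H(z-z')\|_\infty\le0.1.\tag{11}$$

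**One attack for both losses.** Let $\nu\in\mathcal A_R$. On observing $x$, predict a point $a\in T^d$ with $\Phi(a)$ nearest to $x$. This $\Phi(a)$ is within $2R$ of the clean point, so by (11) the anchors cost nothing. On a probe, the two costs add up to one. Hence

$$\min_\omega L_{S^\omega}(\nu)\le\kappa/2.\tag{12}$$

**Tailored attacks.** Fix $\omega$ and leave the anchors in place. In probe $(i,b)$, act on coordinate $i$ alone: from every grid point other than $\omega b$, move $\rho$-mass $\gamma/n$ one step towards $\omega b$. This attack has budget 1. Interior masses are unchanged, so the measure of the probe is multiplied by $1+\omega b\theta s_i$.

Consider any prediction rule $a=a(Z)$. Let $I$ be uniform on $[d]$ and independent of $Z$, and put
$$\zeta=(HZ)_I,\qquad\alpha=(Ha)_I,\qquad B=\{|\zeta|\ge0.4,\ \mathrm{sign}(\zeta)\,\alpha<0.3\},\qquad e=\Pr[B].$$
Summing over $b$, the risk of the rule is

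$$\kappa\Big(e+\frac12+\frac\theta{2}\cdot\frac{\mathbb E\langle s,a\rangle}d\Big).\tag{13}$$

We show that a small anchor error $e$ forces $\mathbb E\langle s,a\rangle$ to be large. We have $\mathbb E|s_i-Z_i|\le\gamma$, and $H$ is orthogonal. So
$$\mathbb E\langle s,a\rangle/d\ge\mathbb E[\zeta\alpha]-\gamma.$$
Pointwise,
$$\zeta\alpha\ge0.3|\zeta|\mathbf 1_{|\zeta|\ge0.4}-|\alpha||\zeta|\mathbf 1_{|\zeta|<0.4}-(0.3+|\alpha|)|\zeta|\mathbf 1_B.$$
Here $\mathbb E\alpha^2\le1$. By symmetry of $\rho$, the variable $\zeta$ has the law of $d^{-1/2}\sum_iZ_i$, so $\mathbb E\zeta^4\le3$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\zeta\alpha]\ge K-1.3\,(3e)^{1/4},\qquad K=0.3\,\mathbb E\big[|\zeta|\mathbf 1_{|\zeta|\ge0.4}\big]-\big(\mathbb E[\zeta^2\mathbf 1_{|\zeta|<0.4}]\big)^{1/2}.$$

For a standard normal variable in place of $\zeta$, the quantity $K$ is at least
$$\frac{0.6\exp(-0.08)}{\sqrt{2\pi}}-\Big(\frac{2(0.4)^3}{3\sqrt{2\pi}}\Big)^{1/2}>0.09.$$
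The $Z_i$ are centred and bounded by one, with variance in $[1-\gamma,1]$. Thus $\zeta$ converges in law to a standard normal along any sequence with $d\to\infty$ and $\gamma\to0$, whatever $n$ does. Its fourth moment stays bounded, so $K$ converges too. We can therefore fix absolute constants $d_0$ and $\gamma\le10^{-9}$ such that $K\ge0.08$ for all $d\ge d_0$ and all $n$. For such $d$,
$$\mathbb E\langle s,a\rangle/d\ge0.07-2e^{1/4}.$$

If $e\le10^{-8}$, this is at least $0.05$, and (13) is at least $\kappa/2+\kappa\theta/40$. If $e>10^{-8}$, then $e\ge2\theta$, and the same bound follows from $\langle s,a\rangle\ge-d$. Hence, for both values of $\omega$,

$$V_{S^\omega}(1)\ge\frac\kappa2+\frac{\gamma}{40n}.\tag{14}$$

**Choice of parameters.** Let $\epsilon_0=\gamma/80$ and $n=\lfloor\gamma/(80\epsilon)\rfloor\ge\gamma/(160\epsilon)$. By (12) and (14), no attack of budget $R$ is $(1,\epsilon)$-universal for the two losses.

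If $k\ge8d_0$, take the largest power of two $d\le k/4$, and give the unused classes mass zero. Then $d>k/8$, and the values of $R$ yield the stated bounds. If $3\le k<8d_0$, the bounds follow from the two losses of Appendix C after decreasing $c$. ∎

## F Proof of Theorem 8

Fix $G$ as in Lemma 5. Let $\gamma=\epsilon/6$ and $R=Jr$, where
$$J=6k^{1/4}\gamma^{-3/2}+5\gamma^{-2}\sqrt{\log(k/\gamma)}.$$

**A smooth interpolant.** Following Lasry and Lions, define
$$g_i(y)=\sup_z\Big\{G_i(z)-\frac{|y-z|^2}{R^2}\Big\},\qquad m_i(x)=\inf_y\Big\{g_i(y)+\frac{2|x-y|^2}{R^2}\Big\}.$$
Taking $z=x$ shows that $m_i\ge G_i$. Taking $y=x$ shows that $m_i\le g_i$, and $g_i\le G_i^{(R)}$ because $0\le G_i\le1$.

The function $m_i-2|\cdot|^2/R^2$ is an infimum of affine functions, hence concave. Similarly, $g_i+|\cdot|^2/R^2$ is convex. Therefore
$$m_i(x)+\frac{2|x|^2}{R^2}=\inf_y\Big\{g_i(y)+\frac{|y|^2}{R^2}+\frac{|2x-y|^2}{R^2}\Big\}$$
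is convex, as the partial infimum of a jointly convex function. Being both semiconvex and semiconcave with these constants, $m_i$ is differentiable and $\nabla m_i$ is $(4/R^2)$-Lipschitz. Since $0\le m_i\le1$, a gradient step of size $R^2/4$ shows that $|\nabla m_i|\le\sqrt8/R\le3/R$.

**The kernel.** Let $\sigma=r/\gamma$ and $\xi\sim N(0,I_D)$. Let $U_1,\dots,U_k$ have density $p(u)=2\sin^2(\pi u)$ on $[0,1]$, with all variables independent. Put
$$\tilde v_i(x)=m_i(x)+\sigma\langle\nabla m_i(x),\xi\rangle+\gamma+\gamma U_i.$$
Obtain $v_i$ by rounding $(\tilde v_i)_+$ up to a multiple of $\gamma$. We check the three conditions of Lemma 11.

The Gaussian term has standard deviation at most $3/(\gamma J)\le\gamma/\sqrt{2\log(k/\gamma)}$. It is therefore below $-\gamma$ with probability at most $\gamma/k$, and its mean absolute value is at most $\gamma$. So conditions 1 and 2 hold with $\alpha_1=\gamma$ and $\alpha_2=4\gamma$.

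For condition 3, let $z=x+h$ with $|h|\le r$. Write
$$m_i(z)+\sigma\langle\nabla m_i(z),\xi\rangle=m_i(x)+\sigma\langle\nabla m_i(x),\xi+h/\sigma\rangle+E_i,$$
where
$$E_i=m_i(z)-m_i(x)-\langle\nabla m_i(x),h\rangle+\sigma\langle\nabla m_i(z)-\nabla m_i(x),\xi\rangle.$$
The Lipschitz bound on the gradient gives
$$\mathbb E E_i^2\le\Big(\frac{2}{J^2}\Big)^2+\Big(\frac4{\gamma J^2}\Big)^2\le\frac{20}{\gamma^2J^4}.$$

Since $\|(\sqrt p)'\|_2=\pi$, inequality (10) shows that translating $\gamma U$ by a fixed vector $E$ changes its law by at most $\pi|E|/\gamma$ in total variation. Conditioning on $\xi$, we may therefore delete the term $E$ at a total variation cost of at most
$$\frac{\pi\,\mathbb E|E|}\gamma\le\frac{\pi\sqrt{20k}}{\gamma^2J^2}\le\frac\gamma2.$$
Replacing $\xi+h/\sigma$ by $\xi$ then costs at most $|h|/(2\sigma)\le\gamma/2$, by Pinsker's inequality. These two changes turn $\tilde v(z)$ into $\tilde v(x)$, and rounding cannot increase total variation. So condition 3 holds with $\alpha_3=\gamma$.

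The three errors add up to $6\gamma=\epsilon$, and Lemmas 11 and 5 complete the proof. ∎
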